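# Approximating the Transportation Cost of EFx Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deltl introduced the problem of finding a cheapest allocation that is envy-free up to any item (EFx), and showed that it has no constant-factor approximation under arbitrary costs unless P = NP. We study transportation costs: agents and items lie in a metric space, and delivering an item costs its value times the distance it travels. For identical additive valuations and every fixed $\varepsilon>0$, we compute in polynomial time a $(1-\varepsilon)$-EFx allocation that costs at most a constant times as much as the cheapest EFx allocation. The constant is $2^{\mathrm{poly}(1/\varepsilon)}$, whatever the metric and the numbers of agents and items. Unless P = NP, it must be $\Omega(\log(1/\varepsilon))$, and no finite factor is possible if $\varepsilon=0$, or if costs are arbitrary and $\varepsilon<1/2$. The same results hold for EF1. The algorithm extends to a constant number of different valuations, provided that values are within a constant factor of the item weights, no item weighs more than half an average share, and a fair allocation exists.

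## 1 Introduction

Relief supplies are stored in several depots and must be brought to the affected regions. Sending every item to the nearest region is cheap but may be very unfair. Dividing the items without regard to their locations may be fair but very expensive.

Deltl [11] formalized this tension as minCost-EFx Allocation and considered two cost models. In the general model, an item may have an arbitrary cost for each agent, and no constant-factor approximation exists. In the restricted model, agent $a_i$ pays $\alpha_i$ per unit of value, and factors below $4/3$ are NP-hard. She asks for a classification of cost models by tractability, and for extensions to EF1 and to few types of agents.

The restricted model describes transportation from a single depot at distance $\alpha_i$ from $a_i$. We allow any number of depots in any metric, and determine when a constant factor is achievable.

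### 1.1 Related work

EFx is due to Caragiannis et al. [8], and EFx allocations exist under identical valuations [21]. EF1 allocations always exist [18]. Other objectives studied under these constraints include welfare, with exact or approximate fairness [6], and the number of reallocated items [5].

For arbitrary assignment costs, Shmoys and Tardos [24] preserve the optimal cost while exceeding load bounds by at most one item. Rohwedder, Rouhani and Wennmann [22] approximate the max-min value under a budget within a logarithmic factor. For rank-one costs, Li [17] achieves optimal cost while exceeding a makespan bound by a factor $1+\varepsilon$.

The closest work on metric costs concerns unsplittable facility location with uniform capacities. Bateni and Hajiaghayi [1] obtain an $O(\log n)$-approximation with capacity violation $1+\varepsilon$. Behsaz, Salavatipour and Svitkina [2] obtain constant factors with violations $3/2$ and $4/3$. These problems bound loads only from above. EFx also bounds them from below, and its upper bound depends on the least valuable item in the bundle.

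Our main subroutine partitions typed points into groups of prescribed compositions. Special cases are known as fairlet decompositions [4, 9]. We use the primal-dual method of Goemans and Williamson [13] on a cut family that is *disjointness-compliable*. Covering such families is in general as hard as Group Steiner Tree [19], so the analysis needs an additional argument.

### 1.2 Our Contributions

> **Problem 1: minTransport-EFx Allocation**
>
> **Input:** Agents $A=\{a_1,\dots,a_n\}$ with additive valuations, a set $M$ of $m$ items with weights $w(x)$, and a metric $d$ on $A\cup M$.
>
> **Find:** An EFx allocation $(X_1,\dots,X_n)$ minimizing $\sum_i\sum_{x\in X_i}w(x)\,d(x,a_i)$.

In the *identical case*, every agent's valuation equals $w$. Our main result is a constant-factor approximation for this case that returns a $(1-\varepsilon)$-EFx allocation (Theorem 4). The theorem also covers EF1 and, under two further assumptions, a constant number of different valuations.

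Three features of this result are necessary unless P = NP: costs must be restricted (Theorem 1), fairness must be relaxed (Observation 2), and the constant must depend on $\varepsilon$ (Theorem 3). We do not determine the exact dependence. See Table 1.

| | General costs | Transportation costs |
|---|---|---|
| Exact fairness | no finite factor | no finite factor |
| $(1-\varepsilon)$-fairness, lower bound | no finite factor for $\varepsilon<1/2$ | $\Omega(\log(1/\varepsilon))$ |
| $(1-\varepsilon)$-fairness, upper bound | – | $2^{\mathrm{poly}(1/\varepsilon)}$ |

*Table 1: Polynomial-time approximability of the cost for identical additive valuations, for both EFx and EF1. Lower bounds assume P ≠ NP.*

The main tool is a constant-factor approximation for partitioning a metric space into groups from *any* fixed family of compositions (Theorem 5). It rests on two ideas. First, the convex obstructions to such a partition can be removed by a separate integral flow for each facet of a cone. Second, integer programming proximity controls the primal-dual method that removes the remaining obstructions.

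Proofs of statements marked with ⋆ are in the appendix.

## 2 Preliminaries

An *allocation* partitions all of $M$ into $n$ bundles. Distances are rational and may be zero. Weights and values are positive integers. In the identical case positivity is no restriction, since items of value zero can be set aside and given to a poorest agent at the end.

*Fairness.* For a valuation $v$ and a nonempty bundle $X$, let
$$v^-(X)=\max_{x\in X}v(X\setminus\{x\})\ \text{ for EFx},\qquad v^-(X)=\min_{x\in X}v(X\setminus\{x\})\ \text{ for EF1},$$
and let $v^-(\emptyset)=0$. An allocation is *$\alpha$-EFx*, respectively *$\alpha$-EF1*, if $v_i(X_i)\ge\alpha\,v_i^-(X_j)$ for all $i,j$. We omit $\alpha$ when it is $1$. Every $\alpha$-EFx allocation is $\alpha$-EF1.

*Optimization.* We use the integrality of network flows, the fixed-parameter tractability of integer programming in the number of variables [15], and the 3-approximation for metric uncapacitated facility location with weighted clients [14]. We also need two further results.

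**Fact A** ([10]; see [23, Theorems 10.5 and 17.2]). *Let $B$ be an integer matrix with $q$ columns whose subdeterminants have absolute value at most $\Theta\ge1$.*

1. *Suppose that $\min\{cy:By=b,\ y\ge0\}$ is finite for right-hand sides $b$ and $b'$. Then each optimum for $b$ is within $\ell_\infty$-distance $q\Theta\|b-b'\|_\infty$ of an optimum for $b'$.*
2. *If $By=b,\ y\ge0$ has an integer solution, then each real solution is within $\ell_\infty$-distance $q\Theta$ of an integer solution.*

An instance of 3-Dimensional Matching (3DM) consists of disjoint sets $U_1,U_2,U_3$ of size $q$ and triples $\mathcal T\subseteq U_1\times U_2\times U_3$. Element $u$ lies in $\deg(u)\ge1$ triples.

**Fact B** ([20]). *There are constants $B\ge3$ and $\zeta>0$ such that, for 3DM with degrees at most $B$, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\zeta)q$ disjoint triples.*

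## 3 General Cost Functions

Relaxing fairness slightly does not help under general costs. All our lower bounds allow the algorithm to output the weaker notion, EF1, while comparing it with the cheapest EFx allocation. They therefore hold for both notions.

**Theorem 1.** *Let $\alpha>1/2$. For identical additive valuations and arbitrary additive costs, it is NP-hard to compute an $\alpha$-EF1 allocation whose cost is within any finite factor of the cheapest EFx allocation.*

We combine the 3DM reduction of [3, 16] with a device from [11]: an *anchor* agent whose two equal items impose a threshold on everyone else.

*Proof.* **Construction:** Create one agent per triple, one item of value 1 per element of $U_2\cup U_3$, and $\deg(u)-1$ items of value 2 per $u\in U_1$. An item is free for the triples containing its element. Add an anchor and two items of value 2 that are free for the anchor. All other costs are 1.

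**Correctness:** Given a perfect matching, give each matched triple its two items of value 1, each other triple one item of value 2, and the anchor its two items. This allocation is free and EFx.

Conversely, in a free $\alpha$-EF1 allocation the anchor holds its two items, so every triple receives value at least $2\alpha>1$. The triples share value $2|\mathcal T|$, so each receives exactly 2. The $q$ triples that receive two items of value 1 form a perfect matching. ∎

## 4 Transportation Cost Functions

### 4.1 Hardness of Approximation

**Observation 2.** *In the identical case with only two locations, it is NP-hard to compute an EF1 allocation whose cost is within any finite factor of the cheapest EFx allocation.*

Indeed, take a Partition instance of sum $2T$, and place its numbers and two agents at one location. Place an anchor and two items of value $T$ at the other. An equal split gives a free EFx allocation, and a free EF1 allocation gives an equal split.

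**Theorem 3.** *There is a constant $c>0$ such that the following holds for every sufficiently small fixed $\varepsilon>0$. In the identical case, it is NP-hard to compute a $(1-\varepsilon)$-EF1 allocation that costs at most $c\log(1/\varepsilon)$ times as much as the cheapest EFx allocation.*

We adapt the reduction from 3DM to 4-Partition [12]. With fixed precision, values cannot identify all elements. They can, however, identify an element among those within distance $\Theta(\log(1/\varepsilon))$.

*Proof.* **Construction:** Take an instance from Fact B and an integer $R\ge1$. Let $G$ be the incidence graph of elements and triples. Greedily give each element $u$ a color $\chi(u)\in\{1,\dots,Q\}$, where $Q=B^{2R+1}$, so that elements within distance $2R$ in $G$ have different colors.

Let $e_1,\dots,e_7$ be the unit vectors of $\mathbb Z^7$. For $u\in U_j$ put $\xi(u)=e_j+\chi(u)e_{3+j}$. Create the following items.

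- At each $u\in U_j$, place $\deg(u)-1$ *dummy* copies with vector $\xi(u)$ and one *true* copy with vector $\xi(u)+\sigma_je_7$, where $(\sigma_1,\sigma_2,\sigma_3)=(2,-1,-1)$.
- At each triple $(u_1,u_2,u_3)$, place a *triple item* with vector $-\xi(u_1)-\xi(u_2)-\xi(u_3)$.

Put $b=5Q$ and $T=4b^8$. An item with vector $\xi$ has value $b^8+\sum_i\xi_ib^{i-1}$, which lies strictly between $T/5$ and $T/3$. The $4|\mathcal T|$ vectors sum to zero, so the values sum to $T|\mathcal T|$.

Place an agent at each triple, and let $d$ be the distance in $G$ truncated at $R$. Add an anchor with two items of value $T$, at distance $R|\mathcal T|$ from all vertices. Choose $R$ maximal with $T<1/\varepsilon$. Then $R=\Theta(\log(1/\varepsilon))$.

**Completeness:** Given a perfect matching, give each triple its triple item and one copy of each of its elements. Matched triples receive the true copies. All these bundles have value $T$, and the anchor keeps its items. The allocation is EFx and costs at most $T|\mathcal T|$.

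**Soundness:** Suppose that at most $(1-\zeta)q$ triples are disjoint, and consider a $(1-\varepsilon)$-EF1 allocation. If the anchor loses one of its items, the cost is at least $RT|\mathcal T|$.

Otherwise each other agent receives at least $(1-\varepsilon)T>T-1$, and hence exactly $T$. Its bundle has four items. Their vectors sum to zero, because the entries of the sum have absolute value at most $4Q<b$. Thus the bundle consists of a triple item and one copy from each $U_j$. The copies have the colors of the triple's elements, and they are all true or all dummy.

Exactly $q$ bundles contain true copies. Suppose all items of such a bundle travel less than $R$. Then each copy is within distance $2R$ of the triple's element of the same color, so it is a copy of that element. These bundles therefore correspond to disjoint triples. At least $\zeta q$ bundles remain, and each costs at least $RT/5$.

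Since $|\mathcal T|\le Bq$, the cost is in both cases at least $\frac{\zeta R}{5B}\,T|\mathcal T|$. ∎

### 4.2 Approximation

**Theorem 4.** *Fix either EFx or EF1, and let $\varepsilon\in(0,1)$ and $r,\lambda\in\mathbb N$. Consider transportation costs and additive valuations in one of the following settings:*

- *(a) the identical case, where $r=\lambda=1$;*
- *(b) there are $r$ different valuations, $w(x)\le v_i(x)\le\lambda w(x)$ for all $i$ and $x$, and no item weighs more than $w(M)/(2n)$.*

*Suppose a fair allocation exists, which is automatic in (a) and for EF1, and let $\mathrm{OPT}$ be the minimum cost of one. Then a $(1-\varepsilon)$-fair allocation of cost at most $\kappa\cdot\mathrm{OPT}$ can be computed deterministically in time $f(\varepsilon,r,\lambda)\cdot|I|^{O(1)}$, where $|I|$ is the input size. For fixed $r$ and $\lambda$, we have $\kappa=2^{\mathrm{poly}(1/\varepsilon)}$.*

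Section 4.3 treats large items, Section 4.4 adds small items, and Section 4.5 proves the theorem.

### 4.3 Assembling Typed Points

Let $P$ be a set of points in a metric space, each having one of $D$ types. For $S\subseteq P$, the vector $t(S)\in\mathbb N_0^D$ counts the points of each type.

> **Problem 2: Metric Assembly**
>
> **Input:** Typed points $P$ and a set $C\subseteq\mathbb N_0^D\setminus\{0\}$ of *patterns*, each of $\ell_1$-norm at most $\Delta$.
>
> **Find:** An *assembly*, that is, a partition of $P$ into *groups* $G$ with $t(G)\in C$, minimizing the sum of the group diameters.

Call a number *bounded* if it is at most $(2\Delta)^{\mathrm{poly}(D)}$, and write $X\lesssim Y$ if $X$ is at most a bounded multiple of $Y$. In Sections 4.3 and 4.4, all algorithms run in time $f(D,\Delta)\cdot|I|^{O(1)}$.

**Theorem 5.** *If an assembly of cost $W$ exists, then one of cost $\lesssim W$ can be computed.*

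View $C$ as a matrix whose columns are the patterns. Its subdeterminants have absolute value at most $\Delta^D$. Write
$$K=\{Cy:y\ge0\}=\{z:Hz\ge0\}$$
with $H$ integral. Let $N$ be an upper bound on $D$, $\Delta$, $|C|$, the number of rows of $H$, and the absolute values of its subdeterminants. By Cramer's rule, we may take as rows all integer vectors $h$ with $hC\ge0$ and $\|h\|_\infty\le\Delta^D$. Then $N$ is bounded.

For a row $h$, an *$h$-flow* is a nonnegative flow between the points that satisfies
$$h\cdot t(p)+\mathrm{inflow}(p)-\mathrm{outflow}(p)\ge0\qquad\text{for all }p\in P.\tag{1}$$
The *length* of a flow is the sum of amount times distance. If $t(P)\in K$, then an integral $h$-flow $f_h$ of minimum length exists. Let $L$ be the total length of these flows, and let $E$ be the set of pairs they use. By integrality, $d(E)\le L$.

The flows $f_h$ are computed independently of each other. Nevertheless, their support suffices to satisfy all the inequalities at once.

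**Lemma 6.** *If $t(P)\in K$, we can compute fractional flows on $E$, one per type and of total length at most $N^3L$, that turn each vector $t(p)$ into a vector $z_p\in K$.*

*Proof.* Let $u_e$ be the total amount that the flows $f_h$ send over $e\in E$. Allow each type to send at most $N^2u_e$ over $e$, in either direction. Such flows have total length at most $N^3L$. It suffices to show that the linear program asking for $z_p\in K$ for all $p$ is feasible.

Suppose it is not. Separate the polytope of attainable $(z_p)_p$ from the cone $K^P$. This gives vectors $\psi_p$ in the dual cone $K^*=\{H^\top\theta:\theta\ge0\}$ with
$$\sum_p\psi_p\cdot t(p)+N^2\sum_{e=\{p,q\}\in E}u_e\|\psi_p-\psi_q\|_1<0.\tag{2}$$

Fix a positive linear objective that is not orthogonal to any of the finitely many edge directions of the polyhedra $\{\theta\ge0:H^\top\theta=\psi\}$. For each $\psi\in K^*$, it has a unique minimizer $\theta(\psi)$. By Fact A.1,
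$$\|\theta(\psi)-\theta(\psi')\|_\infty\le N^2\|\psi-\psi'\|_\infty .$$
Multiply (1) by $\theta_h(\psi_p)\ge0$ and sum over $h$ and $p$:
$$0\le\sum_p\psi_p\cdot t(p)+\sum_h\sum_{(p,q)}f_h(p,q)\bigl(\theta_h(\psi_q)-\theta_h(\psi_p)\bigr).$$
The right-hand side is at most the left-hand side of (2), a contradiction. ∎

Write $z_p=Cy_p$ with $y_p\ge0$. If $S$ is a union of components of $(P,E)$, then $y(S)=\sum_{p\in S}y_p$ satisfies $Cy(S)=t(S)$. In particular, $t(S)\in K$.

**Lemma 7 (⋆).** *Let $S$ be a component, of total edge length $\ell$, of a graph on $P$ that contains $E$. Let $L_S$ be the length of the flows of Lemma 6 inside $S$. Suppose $u\in\mathbb N_0^C$ satisfies $Cu\le t(S)$ and $\|u-y(S)\|_\infty\le\rho$, where $\rho\ge1$. Then we can compute disjoint groups in $S$, with $u_\gamma$ groups of each pattern $\gamma$, of total diameter at most $L_S+2N^2\rho\ell$.*

*Proof of Theorem 5.* Call $S\subseteq P$ *good* if $t(S)=Cu$ for some $u\in\mathbb N_0^C$, and *bad* otherwise. The set $P$ is good, and so is every disjoint union of good sets.

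**Construction:** Compute $E$, and take its components as the initial *clusters*. As in [13], raise a variable $\eta_S$ at unit speed for every current bad cluster $S$, subject to
$$\sum_{S:\,|e\cap S|=1}\eta_S\le d(e)\qquad\text{for every pair }e.$$
When a pair joining two clusters becomes tight, add it to a set $F$ and merge the clusters. Stop when all clusters are good. Then scan $F$ in reverse order, deleting an edge whenever all components of $E\cup F$ remain good.

Put $\rho=|C|\Delta^D$. For each final component $S$, Fact A.2 gives an integral $u\ge0$ with $Cu=t(S)$ and $\|u-y(S)\|_\infty\le\rho$. Apply Lemma 7 to partition $S$.

**Running time:** Testing whether a set is good and finding $u$ are integer programs with $|C|$ variables. The other steps take time polynomial in $N$ and the input size.

**Correctness:** The output costs at most $N^3L+2N^2\rho\,(L+d(F))$. Span each group of the assembly of cost $W$ by a star. These stars have total length at most $\Delta W$. Moving the amounts $h\cdot t(p)$ to the star centers gives an $h$-flow, so $L\lesssim W$. Moreover, some star edge leaves every bad set, so $\sum_S\eta_S\le\Delta W$.

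The edges of the final $F$ are tight, so $d(F)=\sum_S\eta_S\deg_F(S)$. It remains to show that, at every moment, the bad clusters have bounded average degree in the final $F$.

Fix a moment and contract the clusters. The edges of $F$ between clusters form a forest, and the point set $U$ of each of its trees is good. Let $S_1,\dots,S_g$ be the good leaves of such a tree.

Each $U\setminus S_i$ is bad. To see this, consider the time at which the edge at $S_i$ was scanned. All edges added before our fixed moment and all edges of the final $F$ were present. If $U\setminus S_i$ were good, deleting the edge would have left only unions of good sets, so it would have been deleted.

Write $t(S_i)=Cu_i$ with $u_i\ge0$ integral. The rest of $U$ is a union of components of $E$, so its type vector is $Cy$ for some real $y\ge0$. Since $U$ is good, Fact A.2 applied to $y+\sum_iu_i$ gives an integral $u\ge0$ with
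$$Cu=t(U),\qquad u_\gamma\ge\sum_i(u_i)_\gamma-\rho\quad\text{for all }\gamma\in C.$$
For each $\gamma$, mark $\rho$ leaves with $(u_i)_\gamma>0$, or all such leaves if there are fewer. An unmarked leaf would satisfy $u\ge u_i$, which would make $U\setminus S_i$ good. Hence $g\le|C|\rho$.

In a tree with $b\ge1$ bad clusters, their degrees sum to at most $2b+g\le(2+|C|\rho)b$. Therefore $d(F)\lesssim W$. ∎

The same tools show that any two assemblies differ by local changes. Given an *old* and a *new* assembly of $P$, an *exchange* consists of some old groups and some new groups with the same total type vector. Its diameter is that of the union of its groups. To *perform* it, regroup the points of its old groups according to the patterns of its new groups. Each new group then has a *twin* with the same pattern.

**Lemma 8 (⋆).** *There is a bounded integer $s$, computable from $D$ and $\Delta$, with the following property. The groups of any two assemblies of $P$, of costs $W$ and $W'$, can be partitioned into exchanges of at most $s$ groups each, with total diameter $\lesssim W+W'$.*

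### 4.4 Small Items

Small items cannot simply be left with the nearest agent. A bundle of two large items may be acceptable under EFx and become unacceptable when an arbitrarily small item is added.

We model this with at most $D$ kinds of divisible *cargo*, located at finitely many points of the metric space. Each pattern is *open* or *closed*, and an open pattern has an integer capacity $g_j\le\Delta$ for each kind $j$. A pattern may be listed several times with different such labels. Each group carries one label, and twins inherit it. A *loading* distributes all cargo over the open groups. It costs weight times the distance to the nearest point of the group.

**Lemma 9.** *Suppose an assembly $\mathcal G^*$ and a loading within its capacities cost $W$ together. Then we can compute an assembly and a loading of total cost $\lesssim W$ that exceed each capacity by at most $1$.*

Here the total cargo weight is assumed to be polynomial in the input size.

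*Proof.* **Construction:**

1. Compute an assembly $\mathcal G_0$ by Theorem 5. For $p\in P$, let $\varphi(p)$ be the least radius such that the ball around $p$ contains a family $\mathcal F_p$ of at most $s$ groups of $\mathcal G_0$ whose points can be reassembled with at least one open group. Put $\varphi(p)=\infty$ if there is none. We find it by trying all multisets of at most $s$ patterns.

2. Approximately solve uncapacitated facility location with opening costs $\varphi$ and the cargo as clients. Move the cargo to the resulting set $O'$ of facilities.

3. Scan $O'$ by increasing $\varphi$, and keep $p$ if $\mathcal F_p$ is disjoint from the families kept earlier. Let $O$ be the set of kept points. Each discarded $p$ is within $2\varphi(p)$ of a kept point. Reassemble the kept families. This gives an assembly $\mathcal G_1$ with distinct open groups $G_p$, for $p\in O$, where $G_p$ is within $\varphi(p)$ of $p$.

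4. At each discarded point, cut each kind of cargo into *full drops* of weight $1/s$, and move the remainder to the nearest kept point. At each kept point, cut each kind into full drops and at most one lighter *partial drop*.

5. Add the drops to $P$, with one new type per kind. Allow each open pattern to take up to $s(g_j+1)$ drops of kind $j$. Apply Theorem 5, and load each drop onto its group.

**Correctness:** Capacities are exceeded by at most 1, and $\mathcal G_0$ costs $\lesssim W$.

Apply Lemma 8 to $\mathcal G_0$ and $\mathcal G^*$, and choose a point $p$ in each open group of $\mathcal G^*$. Then $\varphi(p)$ is at most the diameter of that group's exchange. Opening these points costs $\lesssim W$. Connecting the cargo to them also costs $\lesssim W$, because each group receives bounded weight. Hence $\varphi(O')$, the cost of $\mathcal G_1$, and the cost of all cargo movements in Steps 2 and 4 are $\lesssim W$.

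We now construct an assembly of cost $\lesssim W$ for the instance of Step 5. Apply Lemma 8 with $\mathcal G_1$ as the old assembly and $\mathcal G^*$ as the new one. Perform exactly those exchanges that contain an open group of $\mathcal G^*$. The resulting assembly of $P$ costs $\lesssim W$.

Send the partial drops at $p\in O$ to $G_p$ if that group survives. Otherwise, send them to an open twin in the exchange of $G_p$. Each group receives at most $s$ partial drops of each kind.

For the full drops, follow each piece of cargo to its destination in the loading of $\mathcal G^*$. This assigns the full drops fractionally, with total distance $\lesssim W$ and at most $sg_j$ drops of kind $j$ per group. By flow integrality, an integral assignment has the same properties. Forward these drops to the twins.

Each exchange handles a bounded number of drops, so all drops together travel $\lesssim W$. Adding a drop increases the diameter of a group by at most its distance to the group. This proves the claim about Step 5.

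That instance has at most $2D$ types and patterns of bounded size, so Theorem 5 loses only a bounded factor. Each drop belongs to a group of bounded size, so the final loading also costs $\lesssim W$. ∎

Lemma 9 provides upper bounds on loads. For lower bounds, we cut small items into packets that behave like points.

**Lemma 10 (⋆).** *Given items of weight at most $1$, we can cut disjoint fractional packets of weight $1$ from them, and locate the packets in an extension of the metric, so that the following hold.*

1. *For every agent $a$, every piece of a packet $q$ is within $d(q,a)$ of $a$.*
2. *Suppose an allocation of these items costs $W$ and gives weight $\sigma_i$ to $a_i$. For any integers $0\le b_i\le\max\{0,\sigma_i-1\}$, distinct packets can be assigned to the agents, $b_i$ to $a_i$, with total distance at most $3W$.*

**Definition.** Suppose the agents have at most $D$ types, and the items have weight at most $\Delta$ and fall into at most $D$ classes. Each class is *large*, with all weights above 1, or *small*, with all weights at most 1.

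A *profile* is a nonnegative integer vector $\pi$, indexed by the classes, with $\|\pi\|_1\le\Delta$. It is declared open or closed, and closed profiles vanish on the small classes. A bundle *fits $\pi$ with error $e$* if

- it has exactly $\pi_j$ items of each large class $j$,
- its weight in each small class $j$ is within $e$ of $\pi_j$, and
- it has no small item if $\pi$ is closed.

**Lemma 11.** *Let each agent type have a set of allowed profiles. Suppose that, in some allocation of cost $W$, every bundle fits a profile allowed for its agent with error $1$. Then we can compute an allocation of cost $\lesssim W$ in which this holds with error $3$.*

*Proof.* **Construction:** Apply Lemma 10 to each small class. The points are the agents, the large items and the packets, with types given by agent type or class.

An allowed profile $\pi$ yields a pattern consisting of one agent of the appropriate type, $\pi_j$ items of each large class $j$, and $\max\{0,\pi_j-2\}$ packets of each small class $j$. The pattern is open if $\pi$ is, and it then has capacities $\pi_j+1$. A single packet is also a closed pattern. The small items are used a second time, as cargo.

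By Lemma 10, the given allocation yields an assembly and a loading of total cost at most $4W$. Apply Lemma 9, and give each agent the large items of its group.

Fix a small class $j$. We have two fractional assignments of its items, both of cost $\lesssim W$. The packets give a partial assignment $y^-$ with loads $\max\{0,\pi_j-2\}$. The loading gives a complete assignment $y^+$ with loads at most $\pi_j+2$. Both vanish on agents with closed profiles.

Among the complete assignments $y$ with $y\le\max\{y^-,y^+\}$ entrywise and loads at most $\pi_j+2$, compute one that minimizes $\|y-y^-\|_1$. Round $y$ as in [7, 24]. That is, order the class by decreasing weight, and require each agent to receive from every prefix the floor or the ceiling of its fractional number of items. These are flow constraints, so they have an integral solution that costs no more than $y$.

**Correctness:** The cost of $y$ is at most that of $y^-$ and $y^+$ together. Suppose an agent has a smaller load in $y$ than in $y^-$. Then it has less of some item than in $y^-$. As $y$ is complete, another agent has more of that item than in $y^-$. Shifting a little between them contradicts the choice of $y$.

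All loads of $y$ are therefore within 2 of $\pi_j$. By summation by parts, rounding changes each load by at most the largest weight, which is at most 1. Agents with closed profiles receive no small item. ∎

### 4.5 Proof of Theorem 4

In setting (a) with $m\le n$, the fair allocations are exactly the matchings of items to agents, and we compute a cheapest one. In all other cases $m>n$, and no bundle of a fair allocation is empty.

Put $\delta=1/\lceil33/\varepsilon\rceil$ and $k=(\lambda/\delta)^{r+1}$. Let $\mathcal X^*$ be a cheapest fair allocation, and let $\tau=\min_iv_i(X_i^*)$. We try scaling all weights and values by $k(1+1/k)^{-j}$ for $j=0,1,\dots,O(k\log(\lambda w(M)))$. For one of these factors, $k\le\tau<k+1$. Then
$$w^-(X_i^*)\le\tau<k+1\qquad\text{for all }i.\tag{3}$$

**Huge items.** Call an item *huge* if its weight exceeds $k+1$. In setting (b), inequality (3) gives $2w_{\max}\le w(M)/n\le\tau+w_{\max}$, so there are no huge items.

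In setting (a), inequality (3) shows that a bundle contains at most one huge item. The rest of such a bundle weighs less than $k+1$, and is empty under EFx. In both settings, a bundle without a huge item weighs at most $2k+2$.

Let $\mu^*$ be the matching of huge items to agents in $\mathcal X^*$, and compute a cheapest such matching $\mu$. Their symmetric difference consists of cycles and paths. Each path joins an agent $a$ matched only in $\mu$ to an agent $a'$ matched only in $\mu^*$.

Replace $\mu^*$ by $\mu$, and let each such pair swap the non-huge parts of their bundles. This preserves fairness and $\tau$. The swapped parts weigh at most $3(k+1)$ together, while the edges of the path cost at least $(k+1)d(a,a')$. The total cost thus grows by at most $6\,\mathrm{OPT}$.

We may therefore assume that $\mathcal X^*$ uses $\mu$ and costs at most $7\,\mathrm{OPT}$. Fix $\mu$ and set the huge items aside. Their owners form a separate agent type, called *rich*.

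**Classes.** From now on, $v_1,\dots,v_r$ denote the different valuations. For a large item, round each $v_l(x)$ down to a multiple of $\delta$. For a small item, round each ratio $v_l(x)/w(x)$ instead. Large items with equal rounded vectors form a class, and likewise for small items. Let $(\nu_{j,l})_l$ be the vector of class $j$. There are at most $(\lambda/\delta)^r=\delta k/\lambda$ small classes and at most $(\lambda(k+1)/\delta)^r$ large classes. Put $\Delta=2k+2$.

For a profile $\pi$, let $\bar v_l(\pi)=\sum_j\pi_j\nu_{j,l}$. Obtain $\bar v_l^-(\pi)$ from it by the following *deduction*:

- under EF1, the largest $\nu_{j,l}$ of a large class present in $\pi$;
- under EFx with $\pi$ closed, the smallest such $\nu_{j,l}$;
- zero in all other cases, including when no large class is present.

If $X$ fits $\pi$ with error 3, then
$$|v_l(X)-\bar v_l(\pi)|\le\delta\|\pi\|_1+3\lambda\cdot\frac{\delta k}{\lambda}\le7\delta k.\tag{4}$$
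The value of the item removed in $v_l^-(X)$ is at least the deduction, and exceeds it by at most $\lambda\le\delta k$. The latter bound can fail only under EFx, when $\pi$ is open and $X$ has no small item. Hence
$$v_l^-(X)\le\bar v_l^-(\pi)+8\delta k,\tag{5}$$
and, outside this exception, also
$$\bar v_l^-(\pi)\le v_l^-(X)+8\delta k.\tag{6}$$

**Construction.** For each $l$, guess the integer part $\tau_l$ of the least value that an agent with valuation $v_l$ receives in $\mathcal X^*$. It lies between $k$ and $\lambda(2k+2)$. For a non-rich agent with valuation $v_l$, allow the profiles with
$$\bar v_l(\pi)\ge\tau_l-8\delta k\qquad\text{and}\qquad\bar v_{l'}^-(\pi)\le\tau_{l'}+1+8\delta k\ \text{ for all }l'.$$
For a rich agent, allow only the closed zero profile under EFx, and the profiles with $\bar v_1(\pi)\le k+1+8\delta k$ under EF1. Apply Lemma 11 and add the huge items according to $\mu$. Over all guesses, return the cheapest $(1-\varepsilon)$-fair allocation found.

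**Correctness.** Consider the correct guess. For each bundle of $\mathcal X^*$, count its large items and round down its weight in each small class. Declare the resulting profile open exactly if the bundle has a small item. The non-huge part of the bundle fits this profile with error 1. By fairness, (4) and (6), the profile is allowed. Lemma 11 therefore returns an allocation of cost $\lesssim\mathrm{OPT}$.

In this allocation, (4) shows that a non-rich agent with valuation $v_l$ receives value at least
$$\tau_l-16\delta k\ge(1-16\delta)\tau_l.$$
By (5), its bundle $X$ satisfies, for every $l'$,
$$v_{l'}^-(X)\le\tau_{l'}+1+16\delta k\le(1+17\delta)\tau_{l'}.$$
Both bounds also hold for rich agents, by their huge items and the choice of their profiles. Since $(1-16\delta)/(1+17\delta)\ge1-33\delta\ge1-\varepsilon$, the allocation is $(1-\varepsilon)$-fair.

**Running time and factor.** The parameters $D$ and $\Delta$ and the number of guesses for $(\tau_l)_l$ depend only on $\varepsilon$, $r$ and $\lambda$. For fixed $r$ and $\lambda$, both $D$ and $\Delta$ are polynomial in $1/\varepsilon$. Thus $\kappa=(2\Delta)^{\mathrm{poly}(D)}=2^{\mathrm{poly}(1/\varepsilon)}$. ∎

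## 5 Discussion

In the identical case, an arbitrarily small relaxation of EFx changes the approximability of transportation costs from no finite factor to a constant. Under general costs, the same relaxation has no such effect.

The main remaining question is the dependence on $\varepsilon$. Our upper bound is far from practical and far above the logarithmic lower bound. Its size comes from the number of patterns and from the subdeterminants in Fact A.

For differing valuations, the bound on item weights serves only to exclude huge items, because agents with different valuations cannot safely swap bundles. It would be interesting to remove this assumption, and to allow weights that are unrelated to values.

## A Appendix

### A.1 Proof of Lemma 7

Order $S$ as $p_1,\dots,p_g$ along a path of length at most $2\ell$, obtained by doubling a spanning tree. Let $Y^j=y_{p_1}+\dots+y_{p_j}$. Put $u^0=0$ and $u^g=u$, and for $0<j<g$ put $u^j=\min\{u,\lfloor Y^j\rfloor\}$ coordinatewise. This sequence is nondecreasing, and $\|u^j-Y^j\|_\infty\le\rho$.

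Place the integer demand $C(u^j-u^{j-1})$ at $p_j$, and the additional demand $t(S)-Cu$ at $p_g$. To turn the vectors $z_p$ into these demands along the path, we send at most $\|C(u^j-Y^j)\|_1\le N^2\rho$ over its $j$-th edge.

Together with Lemma 6, this transports the points of $S$ to the demands with length at most $L_S+2N^2\rho\ell$. By integrality, we can match points to demands of their type at no greater length. The points sent to one copy of a pattern form a group, whose diameter is at most the sum of their travel distances. ∎

### A.2 Proof of Lemma 8

Create an auxiliary instance with one point for each old group and each new group, located at an arbitrary member of the group. Its type records the pattern and whether the group is old or new. A set of auxiliary points is an exchange exactly if its type vector lies in
$$K'=\{(\alpha,\beta)\ge0:C\alpha=C\beta\}.$$

By Cramer's rule, $K'$ is generated by integer vectors with at most $D+1$ nonzero entries, each at most $\Delta^D$. Take these vectors as the patterns $C'$. The cone is described by the rows of the identity matrix and of $\pm(C,-C)$. The resulting matrix has subdeterminants of absolute value at most $\Delta^D$. Hence the parameter $N$ of the auxiliary instance is bounded in terms of the original $D$ and $\Delta$.

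The identity rows need no flow. For row $j$ of $(C,-C)$, each original point of type $j$ sends one unit from its old group $G$ to its new group $G'$. This unit travels at most $\mathrm{diam}(G)+\mathrm{diam}(G')$. For the negated row, reverse the flow. Thus $L\le2\Delta(W+W')$.

Apply Lemma 6. Then apply Lemma 7 to each component $S$ of $E$, with $u=\lfloor y(S)\rfloor$ and $\rho=1$. The resulting groups are exchanges of bounded size. The points left over in $S$ have type vector $C'(y(S)-u)\in K'$. They form one further exchange, of size at most $N^2$ and diameter at most the edge length of $S$.

The total diameter in the auxiliary instance is therefore $\lesssim W+W'$. Replacing the auxiliary points by their groups adds at most $W+W'$. ∎

### A.3 Proof of Lemma 10

**Construction:** While weight at least 1 remains, choose a smallest ball that is centered at an agent and contains remaining weight at least 1. Cut a packet $q$ of weight 1 from this ball. Attach $q$ to the center by a new edge whose length is the radius of the ball. Assign this radius to all pieces of $q$, and radius $\infty$ to the pieces left at the end. There are at most $m$ packets.

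**Correctness:** The first property is the triangle inequality.

For the second, fix an agent $a_i$ and $R\ge0$. Once all packets of radius at most $R$ have been cut, less than one unit of weight remains within distance $R$ of $a_i$. Consequently, in the bundle of $a_i$,
$$\text{weight of pieces with radius}>R\ \le\ 1+\text{weight of pieces at distance}>R\text{ from }a_i.$$

Discard from the bundle one unit of weight with the largest radii, or everything if $\sigma_i<1$. This removes the additive 1 for every $R$ simultaneously, with the right-hand side still referring to the whole bundle. Integrating over $R$ shows that the retained pieces have total weight times radius at most the cost of the bundle. In particular, they all belong to packets.

A piece of item $x$ in a packet $q$ of radius $R_q$ satisfies $d(q,a_i)\le2R_q+d(x,a_i)$. The retained pieces therefore define a fractional assignment of packets with total distance at most $3W$. It gives at least $b_i$ to each $a_i$ and uses each packet at most once. Flow integrality completes the proof. ∎
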